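# The accuracy of fast estimation for cardinality comparisons on hereditary graph classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider first-order logic extended by sums, products and nested comparisons of counts, where an algorithm may decide a comparison either way if its two sides are within a factor $\lambda$. We study how small $\lambda$ can be on colored graphs from a hereditary class, if the running time must be a polynomial whose degree does not depend on the query. The answer is governed by the rank of the class, which is the number of nested equivalence relations it can encode. At rank 0, exact evaluation is possible. At finite rank $h\ge1$, the factor $n^{1/L}$ is achieved deterministically when $L=(\log^{(h-1)}n)^{o(1)}$, where $\log^{(j)}$ is the $j$-fold logarithm. Assuming the randomized Exponential Time Hypothesis, it cannot be achieved when $L=(\log^{(h-1)}n)^{\Omega(1)}$. Under that hypothesis, therefore, an approximation scheme exists if and only if the rank is at most 1. For infinite rank we find the corresponding threshold on monadically stable classes, and we achieve every factor $n^\delta$ by random sampling on monadically dependent classes. This answers, for colored graphs, a question of Lynch about approximate counting quantifiers.

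*Keywords:* Queries; Counting quantifiers; Stratified sampling; Hereditary classes

## 1. Introduction

Many queries ask whether one definable set is larger than another. At the end of his study of adaptive sampling, Lynch [16] proposed a logic for such queries. Its quantifiers are approximate forms of the Rescher and Härtig quantifiers, asserting that $|A|\le(1+\varepsilon)|B|$ or that $\big||A|-|B|\big|\le\varepsilon|A|$. He asked whether this logic can be evaluated quickly with a given confidence. He also suggested studying estimation on classes broader than those of bounded degree.

An algorithm that only estimates $|A|$ and $|B|$ cannot be expected to decide a comparison whose sides are nearly equal. We therefore allow either decision when the sides are within a factor $\lambda$, and ask for the best attainable $\lambda$. The case $\lambda=1$ is exact evaluation.

Our databases are $n$-vertex graphs with finitely many unary predicates, called colors. The graph belongs to a fixed class $\mathcal C$ that is *hereditary*, i.e., closed under induced subgraphs, and the coloring is arbitrary. A factor $\lambda(n)$ is *feasible* on $\mathcal C$ if there is a constant $c$ such that every query can be estimated with that factor, with confidence $2/3$, in time $O(n^c)$. The hidden constant may depend on the query, but $c$ may not.

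Previous work gives results at two extremes. Kuske and Schweikardt [14] evaluate such queries exactly on classes of bounded degree. Grohe and Schweikardt [12] showed that exact evaluation is hard on trees of bounded depth. Dreier and Rossmanith [6], whose work is the closest to ours, gave an approximation scheme on classes of bounded expansion for the fragment in which a count over one variable is compared with a constant. They also showed that comparing two counts, multiplying counts, or counting pairs makes approximation hard on trees of bounded depth, even for very large factors. We allow all three operations, and show that an infinite hierarchy lies between the two extremes.

An *$h$-grouping* is a finite set with equivalence relations $\equiv_1,\dots,\equiv_h$, each refining the previous one. A class $\mathcal C$ *transduces* a family of structures if there are fixed first-order formulas that define a copy of each member on a color class of some colored graph from $\mathcal C$. The *rank* of $\mathcal C$ is the supremum of those $h\ge1$ for which $\mathcal C$ transduces all $h$-groupings, or 0 if there are none. This is a reindexed form of the rank of Gajarský et al. [10], who use trees in place of groupings.

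Classes of bounded degree have rank 0, disjoint unions of cliques have rank 1, forests of height at most $h$ have rank $h$, and planar graphs have infinite rank. A class is *monadically stable* if it does not transduce all finite linear orders, and *monadically dependent* if it does not transduce all graphs. Nowhere dense classes, including the planar graphs, are monadically stable.

Our lower bounds assume the following.

**Hypothesis H.** There is no constant $c$ such that every first-order sentence can be decided on all graphs by a bounded-error randomized algorithm in time $O(n^c)$.

This is a randomized, nonuniform form of $\mathrm{FPT}\ne\mathrm{AW}[*]$. It follows from the randomized Exponential Time Hypothesis, by the lower bound for finding cliques [1].

Write $\log^{(j)}$ for the $j$-fold binary logarithm, with $\log^{(0)}n=n$, and $\exp_j$ for its inverse. The table summarizes Theorem 5.4. In it, $\delta>0$ and $j$ are arbitrary constants.

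| Hereditary class | Feasible | Infeasible under H |
|---|---|---|
| rank 0 | $1$ | none |
| rank 1 | $1+n^{-o(1)}$ | $1+n^{-\delta}$ |
| rank 2 | $2^{(\log n)^{1-o(1)}}$ | $2^{(\log n)^{1-\delta}}$ |
| finite rank $h\ge1$ | $n^{1/L}$, $L=(\log^{(h-1)}n)^{o(1)}$ | $n^{1/L}$, $L=(\log^{(h-1)}n)^{\delta}$ |
| infinite rank, monadically stable | $n^{1/\log^*n}$ | $n^{1/\log^{(j)}n}$ |
| infinite rank, monadically dependent | $n^\delta$ (randomized) | $n^{1/\log^{(j)}n}$ |
| not monadically dependent | none | every factor, by [4] |

All the algorithms run in time $O(n^5)$. The deterministic ones divide the vertices into a few strata of approximately interchangeable vertices, and evaluate the query on one weighted representative of each. At accuracy $n^{1/L}$ there are about $L$ distinguishable magnitudes. We show that at rank $h$ only $\exp_{h-1}(L^{O(1)})$ strata are needed. Conversely, $h$ levels of grouping turn $L$ magnitudes into a comparable number of names that a fixed formula can tell apart. The problem becomes hard when there are enough names for the vertices of an arbitrary graph.

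Several ingredients have first-order ancestors. Recursion through neighborhood covers comes from [11], and evaluation on representatives is used in [8]. Lemma 3.1 is a counting analogue of a locality theorem in [3]. Our decompositions are dense analogues of the batched Splitter game of [10]. The lower bound refines the encodings by trees in [6,7,12].

## 2. Stratified sampling

It is convenient to treat formulas and counts alike. *Terms* are built from atomic formulas, with values 0 and 1, and from nonnegative rational constants, by the operations

$$s+t,\qquad s\cdot t,\qquad \sum_x t,\qquad [s\le t].$$

The last has value 1 if the inequality holds and 0 otherwise. Conjunction is multiplication, $\neg\phi$ is $[\phi\le0]$, and $\exists x\,\phi$ is $\neg[\sum_x\phi\le0]$. Both of Lynch's quantifiers, for rational $\varepsilon$, are expressible, and so is the size of any query. Let $|t|$ be the number of nodes in the syntax tree of $t$. The *depth* of $t$ is the nesting depth of its summations.

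For $\lambda\ge1$, each term has a lower value $t^-$ and an upper value $t^+$. Atoms and constants keep their values. Sums and products are computed separately for the two signs, and

$$[s\le t]^-=[\lambda s^+\le t^-],\qquad [s\le t]^+=[s^-\le\lambda t^+].$$

Then $t^-\le t\le t^+$, and the interval grows with $\lambda$. To *estimate a closed term $t$ with factor $\lambda$* is to return a number $z$ with

$$t^-/\lambda\le z\le\lambda t^+.$$

The first-order connectives and quantifiers preserve equality of lower and upper values. Thus, for the size of a first-order query, this is the usual multiplicative approximation. For a sentence with $t^-=t^+$, the estimate is positive exactly when the sentence is true.

We regard the set of colors of a vertex as a single *label*. The *atomic type* of a tuple records its labels, equalities and adjacencies. The following relation relaxes Hella's bijective game [13].

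Let $\mu\ge1$. Write $(G,\bar a)\approx_0^\mu(G',\bar a')$ if the tuples have the same atomic type. For $j>0$, call $b\in V(G)$ and $b'\in V(G')$ *partners* if $(G,\bar ab)\approx_{j-1}^\mu(G',\bar a'b')$. Write $(G,\bar a)\approx_j^\mu(G',\bar a')$ if the atomic types agree and, for every set $B$ of vertices on either side, at least $|B|/\mu$ vertices on the other side have a partner in $B$.

A *$k$-flip* of $G$ is obtained by dividing the vertices into at most $k$ parts and complementing adjacency between chosen pairs of parts. A part may be paired with itself.

**Lemma 2.1.**

(a) *The relation $\approx_j^\mu$ is reflexive and symmetric. It is preserved by increasing $\mu$ and by decreasing $j$. It is also preserved by merging labels, or deleting or permuting coordinates, in the same way on both sides.*

(b) *The composition of $\approx_j^\mu$ and $\approx_j^\nu$ is contained in $\approx_j^{\mu\nu}$.*

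(c) *Related tuples satisfy the same first-order formulas of quantifier depth $j$. In particular, they agree on which entries are within distance $2^j$.*

(d) *If the labels record the parts of a flip, then applying that flip on both sides preserves the relation.*

(e) *Let $G_{\bar c}$ be $G$ with labels extended to record equality and adjacency to each entry of $\bar c$. Then $(G_{\bar c},\bar a)\approx_j^\mu(G_{\bar c},\bar a')$ implies $(G,\bar c\bar a)\approx_j^\mu(G,\bar c\bar a')$.*

**Proof.** Use induction on $j$. Reflexivity and symmetry are immediate. Each operation in (a), (d) and (e) preserves agreement of atomic types, and by induction partners remain partners. In (b), a set $B$ has at least $|B|/\mu$ partners in the middle graph, and these have at least $|B|/(\mu\nu)$ partners in the third. For (c), every vertex has a partner, so Duplicator wins the $j$-round Ehrenfeucht–Fraïssé game. □

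Fix $q\ge1$. A *stratification* of $(G,\bar c)$ with *error* $\mu$ is a partition of $V(G)$ such that $(G,\bar cu)\approx_q^\mu(G,\bar cv)$ whenever $u$ and $v$ are in the same stratum. By Lemma 2.1(e), it suffices to stratify $G_{\bar c}$ with the empty tuple.

A *sample tree* for $(G,\bar a)$ has root $\bar a$, and all its leaves are on the same level. Each internal node $\bar c$ has a stratification of $(G,\bar c)$, and a child $\bar cb$ for one representative $b$ of each stratum. The *weight* of that child is the size of the stratum. The tree has error $\mu$ if all its stratifications do.

We evaluate a term on such a tree by replacing each summation with the weighted sum over the children of the current node. All other operations are exact. Denote the result by $\hat t$.

**Theorem 2.1.** *Let $t$ be a closed term of depth at most $q$. On a sample tree with empty root, height $q$ and error $\mu$, the value $\hat t$ estimates $t$ with every factor $\lambda\ge\mu^{q|t|}$.*

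**Proof.** Put $\nu=\mu^q$. Let $s$ be a subterm lying under $i$ summations, let $\bar c$ be a node on level $i$, and suppose $(G,\bar a)\approx_{q-i}^{\mu^i}(G,\bar c)$. We show by induction on $s$ that

$$\nu^{-|s|}s^-(\bar a)\le\hat s(\bar c)\le\nu^{|s|}s^+(\bar a).\tag{1}$$

Atoms, constants, binary sums and products are immediate.

Let $s=[s_1\le s_2]$. If $s^-=1$, then

$$\hat s_1\le\nu^{|s_1|}s_1^+\le\nu^{|s_1|}s_2^-/\lambda\le\nu^{|s_1|+|s_2|}\hat s_2/\lambda\le\hat s_2,$$

so $\hat s=1$. If $\hat s=1$, then $s_1^-\le\nu^{|s_1|+|s_2|}s_2^+\le\lambda s_2^+$, so $s^+=1$.

Let $s=\sum_xs_1$. For a vertex $b$, let $f(b)$ be the value of $\hat s_1$ at the child of $\bar c$ that represents $b$. Then $\hat s(\bar c)=\sum_bf(b)$. If $a$ and $b$ are partners, Lemma 2.1(b) and the induction hypothesis give

$$\nu^{-|s_1|}s_1^-(\bar aa)\le f(b)\le\nu^{|s_1|}s_1^+(\bar aa).$$

Hence, for every $z\ge0$,

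$$|\{a:\nu^{-|s_1|}s_1^-(\bar aa)>z\}|\le\nu\,|\{b:f(b)>z\}|.$$

Integrating over $z$ gives the left inequality in (1). The right inequality follows in the same way, by taking partners of $\{b:f(b)>z\}$.

Finally, apply (1) at the root. □

Sample trees can also certify that tuples in different graphs are related. Suppose all graphs have at most $n$ vertices, where $n\ge2$. Let $J$ be a positive integer and put $\beta=n^{1/J}$. The *sketch* of a sample tree is its underlying ordered tree, with each node marked by its atomic type and each weight $w$ replaced by $\lfloor\log_\beta w\rfloor\in\{0,\dots,J\}$.

**Lemma 2.2.** *If $(G,\bar a)$ and $(G',\bar a')$ have sample trees of height $q$ and error $\mu$ with equal sketches, then $(G,\bar a)\approx_q^{\beta\mu^{2q}}(G',\bar a')$. If corresponding weights are equal, the factor $\beta$ may be omitted.*

**Proof.** We show that corresponding nodes $j$ levels above the leaves are related by $\approx_j^{\beta\mu^{2j}}$. This is clear for $j=0$. For $j>0$, let $P$ and $P'$ be corresponding strata. Passing through their representatives shows that every member of $P$ is a partner of every member of $P'$, with error $\mu\cdot\beta\mu^{2j-2}\cdot\mu$. Since $|P|$ and $|P'|$ are within a factor $\beta$, every set has enough partners. With equal weights, the same argument applies with 1 in place of $\beta$. □

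## 3. Computing the strata

Let $N_r^H(A)$ be the set of vertices within distance $r$ of $A$ in $H$. The next two lemmas pass from induced subgraphs to the whole graph without changing $q$ or $\mu$.

**Lemma 3.1.** *Suppose $N_{2^q}^H(u)\subseteq Y$, $N_{2^q}^H(v)\subseteq Y'$ and $\operatorname{dist}_H(u,v)>2^{q+1}$. If $(H[Y],u)\approx_q^\mu(H[Y'],v)$, then $(H,u)\approx_q^\mu(H,v)$.*

**Proof.** We prove by induction on $j$ that $(H,\bar a\bar a'\bar c)\approx_j^\mu(H,\bar a'\bar a\bar c)$ whenever

1. $N_{2^j}(\bar a)\subseteq Y$, $N_{2^j}(\bar a')\subseteq Y'$ and $(H[Y],\bar a)\approx_j^\mu(H[Y'],\bar a')$;
2. $\operatorname{dist}(\bar a,\bar a')>2^{j+1}$ and $\operatorname{dist}(\bar c,\bar a\bar a')>2^j$.

The three tuples are pairwise disjoint and nonadjacent, so the atomic types agree.

Let $j>0$ and $\rho=2^{j-1}$. Divide the vertices into $P=N_\rho(\bar a)$, $P'=N_\rho(\bar a')$ and the remainder $Q$. A vertex $b\in Q$ is its own partner, by induction with $\bar cb$ in place of $\bar c$.

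Now let $b\in Y$ and $b'\in Y'$ be partners for the relation in condition 1. By Lemma 2.1(c), $b\in P$ if and only if $b'\in P'$. When these hold, the tuples $\bar ab$, $\bar a'b'$ and $\bar c$ satisfy both conditions for $j-1$. Therefore

$$(H,\bar ab\,\bar a'b'\,\bar c)\approx_{j-1}^\mu(H,\bar a'b'\,\bar ab\,\bar c).$$

Deleting one or the other of the new coordinates shows that $b$ on the left is a partner of $b'$ on the right, and $b'$ on the left is a partner of $b$ on the right.

Thus a set $B$ on either side has at least $|B\cap P|/\mu$ partners in $P'$, at least $|B\cap P'|/\mu$ in $P$, and at least $|B\cap Q|$ in $Q$. This completes the induction. Take $j=q$ and $\bar c$ empty, and delete the second coordinate. □

For a nonempty set $W$, let $\ell_W(x)=\min(\operatorname{dist}_H(x,W),2^q+1)$.

**Lemma 3.2.** *Suppose $N_{2^q}^H(W)\subseteq Y$ and the labels of $H$ record $\ell_W$. If $u,v\in W$ and $(H[Y],u)\approx_q^\mu(H[Y],v)$, then $(H,u)\approx_q^\mu(H,v)$.*

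**Proof.** Suppose that $(H[Y],\bar a)\approx_j^\mu(H[Y],\bar a')$, that $\ell_W\le e$ on $\bar a\bar a'$, and that $\ell_W>e+2^j$ on $\bar c$, where $e+2^j\le2^q$. We show by induction on $j$ that $(H,\bar a\bar c)\approx_j^\mu(H,\bar a'\bar c)$. The atomic types agree because $\ell_W$ changes by at most 1 along an edge.

For $j>0$, let $P=\{x:\ell_W(x)\le e+2^{j-1}\}\subseteq Y$. A vertex outside $P$ is its own partner, by induction with that vertex added to $\bar c$. The partners in $H[Y]$ of a vertex of $P$ have its label, and so lie in $P$. They remain partners in $H$, by induction with $e+2^{j-1}$ in place of $e$. Counting partners inside and outside $P$ completes the induction. Now take $j=q$, $e=0$ and $\bar c$ empty. □

We define *$(r,k)$-decompositions* recursively. A graph has one of depth 0 if it has at most $k$ vertices. A decomposition of $G$ of depth $d+1$ consists of:

- at most $k$ different $k$-flips $H$ of $G$;
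- for each $H$, a family of vertex sets $Y$, called *clusters*, with a decomposition of each $G[Y]$ of depth $d$;
- for each vertex $v$, a *home* $(H,Y)$, where $Y$ is a cluster of $H$ containing $N_r^H(v)$.

The *size* is $|V(G)|$ plus the sizes of the decompositions of the clusters. Labels play no part in this definition. The depth can always be increased, by using the trivial flip and a single cluster.

Put $R=2^{q+1}$ and $r=3R$. The following algorithm stratifies a labeled graph with a given $(r,k)$-decomposition.

**Algorithm 1.**

> **if** the depth is 0 **then return** the partition into singletons
>
> **for** each flip $H$ and each cluster $Y$ of $H$
> &emsp;extend the labels of $G[Y]$ by the parts of $H$
> &emsp;by recursive calls, build a sample tree for $G[Y]$ with empty root and height $q+1$
>
> **for** each vertex $v$, with home $(H,Y)$
> &emsp;find the child of the root that represents $v$ in the tree for $(H,Y)$
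> &emsp;$\operatorname{sig}(v)\leftarrow(H,\text{ the sketch of the subtree rooted at that child})$
>
> **for** each class $W$ of vertices with equal signature, with flip $H$
> &emsp;choose $w\in W$, with home $(H,Y)$
> &emsp;**if** $W\not\subseteq N_{2R}^H(w)$ **then** output $W$
> &emsp;**else** recursively stratify $G[Y]$, with labels extended by the parts of $H$ and by $\ell_W$,
> &emsp;&emsp;and output the nonempty intersections of its strata with $W$

**Theorem 3.1.** *For all $q,k,d$ there is an integer $c$ with the following property. Let $G$ have at most $n$ vertices, labels from a set of size $p\ge2$, and an $(r,k)$-decomposition of depth $d$ and size $S$. Put*

$$B=\begin{cases}p^c&\text{if }d\le1,\\ \exp_{d-2}\big((2J)^{p^c}\big)&\text{if }d\ge2.\end{cases}$$

*Algorithm 1 returns a stratification with at most $B$ strata and error $n^{c/J}$. The error is 1 if $d\le1$. Given a table of $\lfloor\log_\beta w\rfloor$ for $w\le n$, its running time is $O(BSn)$.*

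**Proof.** Depth 0 is trivial. Consider depth $d+1$. Every recursive call uses $O(p)$ labels, by Lemma 2.1(e). Let these calls have error $\mu$ and at most $N$ strata.

Suppose $u$ and $v$ have equal signatures, with homes $(H,Y)$ and $(H,Y')$. Apply Lemma 2.2 to their representatives, and then Lemma 2.1(b) and (d). This gives

$$(H[Y],u)\approx_q^{\mu'}(H[Y'],v),\qquad\mu'=\beta\mu^{2q+2}.$$

If also $\operatorname{dist}_H(u,v)>R$, then Lemma 3.1 applies, and undoing the flip gives $(G,u)\approx_q^{\mu'}(G,v)$.

Suppose $W$ contains a vertex $w'$ at distance more than $2R$ from $w$. Every member of $W$ is then at distance more than $R$ from $w$ or from $w'$. Any two members are therefore joined by a chain of at most three pairs of the kind just considered. So $W$ is a stratum with error $(\mu')^3$.

Otherwise $N_R^H(W)\subseteq N_{3R}^H(w)\subseteq Y$. By Lemmas 3.2 and 2.1(d), the sets output for $W$ have error $\mu$.

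By induction the error is $\beta^{O(1)}$. When $d=0$, we have $\mu=1$ and all weights are 1, so the error at depth 1 is 1.

Let $U$ be the number of signatures. The algorithm outputs at most $UN$ strata. A sketch has $O(N^q)$ nodes. Each is described by its number of children, one of $p^{O(1)}$ atomic types, and one of $J+1$ rounded weights. Hence

$$U\le k\,(2NpJ)^{O(N^q)}.$$

When $d=0$, we have $N\le k$ and there is no choice of weights, so $U=p^{O(1)}$. When $d=1$, we have $N=p^{O(1)}$, so $UN\le(2J)^{p^{O(1)}}$. When $d\ge2$, we may take $N=\exp_{d-2}((2J)^{p^{O(1)}})\ge pJ$, so $UN\le2^{N^{O(1)}}$. This has the required form, because

$$\exp_i(x)^a\le\exp_i(x^a)\qquad\text{for }x\ge2\text{ and integers }a\ge1.\tag{2}$$

Inequality (2) follows by induction on $i$ from $ay\le y^a$ for $y\ge2$.

Each cluster receives $O(N^q+U)$ recursive calls. The remaining work consists of copying graphs, comparing sketches and breadth-first searches, and takes time $(2UN)^{O(1)}Sn$. The time bound follows after increasing $c$. □

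## 4. Rank

We now show that a hereditary, monadically stable class either has shallow decompositions or encodes groupings efficiently. We use two known theorems. The first is stated for graphs with an arbitrary fixed order on their vertices.

**Theorem 4.1** (Gajarský et al. [9, Theorem 9.1]). *Let $\mathcal C$ be monadically stable and let $\rho$ be a positive integer. There are a constant $k_0$, an unbounded function $\alpha$, and an $O(n^2)$-time algorithm assigning a $k_0$-flip $\operatorname{Predict}(G,Z)$ to each $G\in\mathcal C$ and each five-element set $Z\subseteq V(G)$, with the following property. For every $A\subseteq V(G)$ there are a flip $H$ and a set $A'\subseteq A$ of at least $\alpha(|A|)$ vertices, pairwise at distance more than $\rho$ in $H$, such that $\operatorname{Predict}(G,Z)=H$ for every five-element $Z\subseteq A'$.*

**Theorem 4.2** (Dreier et al. [2]). *Fix a monadically stable class, $r\ge1$ and $\varepsilon>0$. For a graph in the class, one can compute in time $O(n^{4+\varepsilon})$ a family of vertex sets such that every $N_r(v)$ lies in some set, any two vertices of a set are within distance $4r$ in the graph, and each vertex lies in $O(n^\varepsilon)$ sets.*

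We call this family a *cover*. The $k_0$-flips of a monadically stable class form a monadically stable class, so they have covers too.

Fix $\Delta$ and $k_0$. A graph is *$(0,m)$-rich* if it has at least $m$ vertices. A graph $G$ is *$(h+1,m)$-rich* if it has a $k_0$-flip $H$ and vertex sets $Y_1,\dots,Y_m$ such that:

- each $G[Y_i]$ is $(h,m)$-rich;
- vertices of the same set are within distance $\Delta$ in $H$;
- vertices of different sets are at distance more than $2\Delta$ in $H$.

**Lemma 4.1.** *Let $\mathcal C$ be hereditary and monadically stable. Fix $r$, put $\Delta=4r$, and take $k_0$ from Theorem 4.1 with $\rho=4\Delta$.*

(a) *For all $h,m$ there are $k$ and an $O(n^5)$-time algorithm which, given $G\in\mathcal C$, either returns an $(r,k)$-decomposition of depth $h$ and size $O(n^2)$, or correctly reports that $G$ is $(h,m)$-rich.*

(b) *There are $d,k$ and an $O(n^5)$-time algorithm which returns an $(r,k)$-decomposition of depth $d$ and size $O(n^2)$ for every $G\in\mathcal C$.*

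**Proof.** (a) For $h=0$, count the vertices. For $h+1$, choose $M$ with $\alpha(M)\ge m+5$. We build a list $A$ of vertices, initially empty.

For each five-element $Z\subseteq A$, compute a cover of $\operatorname{Predict}(G,Z)$. Run the algorithm for $h$ on $G[Y]$ for each set $Y$ of this cover, and keep as clusters the sets on which it returns a decomposition. For each $v\in A$, also use the 3-flip that isolates $v$, with the cluster $\{v\}$. If every vertex now has a home, return the decomposition. Otherwise append a vertex without a home to $A$, and continue.

If $A$ reaches length $M$, report that $G$ is rich. To justify this, take $A'$ and $H$ from Theorem 4.1. The five earliest members of $A'$ predict $H$. Each later member $v$ had no home after $H$ had been processed. Thus a set of the cover containing $N_r^H(v)$ induces an $(h,m)$-rich graph. We obtain $m$ such sets. They have diameter at most $\Delta$ in $H$, and their mutual distances exceed $4\Delta-2\Delta$. So $G$ is $(h+1,m)$-rich.

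At most $M^5+M$ flips are used. The sets processed at recursion level $i$ have total size $O(n^{1+i\varepsilon})$, and each has at most $n$ vertices. A sufficiently small $\varepsilon$ gives the bounds on time and size.

(b) We follow Flipper's strategy from [9]. Choose $M$ with $\alpha(M)\ge7$, and work downward from $V(G)$. Each cluster $X$ inherits a list of vertices, together with a record of which five-element subsets of the list have been used on its branch.

If $|X|\le M$, stop. Otherwise, while the list has no unused five-element subset, append a new vertex of $X$. Then use one such subset $Z$: take the flip $\operatorname{Predict}(G,Z)[X]$ of $G[X]$, and let the sets of its cover be the clusters below $X$.

Suppose a list reaches length $M$. It then contains $y_1,\dots,y_7$, in that order, pairwise at distance more than $\rho$ in $H=\operatorname{Predict}(G,\{y_1,\dots,y_5\})$. But $y_6$ and $y_7$ were appended after this subset was used. They lie in one set of the resulting cover, and so are within distance $4r$ in $H$. This is a contradiction.

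Hence the depth is at most $M^5$, and shorter branches can be padded. Time and size are bounded as in (a). □

Say that $\mathcal C$ *encodes $h$-groupings efficiently* if there are fixed first-order formulas, a constant $a$, and an algorithm with the following property. Given an $h$-grouping with $g$ elements and a number $n\ge ag$, it constructs in time $n^{O(1)}$ a colored $n$-vertex graph from $\mathcal C$ in which the formulas define that grouping on a color class.

**Lemma 4.2.** *Let $\mathcal C$ be hereditary and $h\ge1$. Suppose that, for fixed $\Delta$ and $k_0$, it contains an $(h,m)$-rich graph for every $m$. Then $\mathcal C$ encodes $h$-groupings efficiently.*

**Proof.** Let $G$ be $(h,m)$-rich, and write $[m]=\{1,\dots,m\}$. Unfolding the definition gives nested sets $Y_\sigma$ for the words $\sigma\in[m]^{\le h}$, with $Y_\emptyset=V(G)$, and flips $H_\sigma$ of $G[Y_\sigma]$ for $|\sigma|<h$. Sets on the same level are disjoint. Choose $y_\sigma\in Y_\sigma$. Choose distinct vertices $x_\tau\in Y_{\tau|h}$ for $\tau\in[m]^{h+1}$, where $\tau|j$ denotes the prefix of length $j$.

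For each $j<h$ and $|\sigma|=j$, let the label of each vertex of $Y_\sigma$ record its part in $H_\sigma$ and which pairs of parts $H_\sigma$ complements. The number of labels is independent of $m$.

For each $\tau$, define tuples $\bar z_\tau^h,\dots,\bar z_\tau^0$, beginning with $\bar z_\tau^h=(x_\tau)$. To obtain $\bar z_\tau^{j-1}$ from $\bar z_\tau^j$, append for each entry a path of length at most $\Delta$ from that entry to $y_{\tau|j}$ in $H_{\tau|(j-1)}$. Pad with repetitions so that each path adds $\Delta$ entries. All entries of $\bar z_\tau^j$ lie in $Y_{\tau|j}$, so these paths exist. The tuple $\bar z_\tau^0$ has length $a=(\Delta+1)^h$.

For $I\subseteq[m]^{h+1}$, let $Z_j$ be the set of entries of the tuples $\bar z_\tau^j$ with $\tau\in I$. Let $G_I$ be $G[Z_0]$ with the sets $Z_j$ as additional colors. Define $\eta_0$ to be true. Let $\eta_j(x,y)$ say that $x$ and $y$ are joined by a walk of length at most $2\Delta$ in $Z_{j-1}$, whose consecutive vertices satisfy $\eta_{j-1}$ and are adjacent after the flip recorded in their labels for level $j-1$.

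For $x,y\in Z_j$, the formula $\eta_j(x,y)$ holds exactly when $x$ and $y$ lie in the same $Y_\sigma$ with $|\sigma|=j$. If they do, the chosen paths to $y_\sigma$ provide the walk. Conversely, by induction on $j$, any such walk lies in a single flip of level $j-1$, in which different sets of level $j$ are more than $2\Delta$ apart.

So $\eta_1,\dots,\eta_h$ define on $Z_h$ the grouping of $I$ by prefixes. Every $h$-grouping with at most $m$ elements arises from some $I$.

It remains to construct $G_I$ without being given $G$. We arrange that, for $\tau<\tau'$ in lexicographic order, the atomic type of $\bar z_\tau^0\bar z_{\tau'}^0$ in the labeled graph $G$ depends only on the length of their longest common prefix. Color each subset $\{e_1<\dots<e_{2h+2}\}$ of $[m]$ by the list of these atomic types for

$$\tau=e_1\cdots e_{h+1},\qquad\tau'=e_1\cdots e_j\,e_{h+2}\cdots e_{2h+2-j},\qquad0\le j\le h.$$

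By Ramsey's theorem, there are arbitrarily large homogeneous sets as $m$ grows.

Given $m'$, number the nonroot nodes of the tree $[m']^{\le h+1}$ in preorder by increasing elements of a homogeneous set, leaving its $h$ largest elements unused. Replace each leaf by the sequence of numbers on its branch. This preserves lengths of common prefixes, and every pair of leaves now has the displayed form. So the required regularity holds for a copy of $[m']^{h+1}$. There are only finitely many lists of atomic types, so one list serves for all $m'$.

This fixed list determines all labels, equalities and adjacencies in $G_I$, which can therefore be written down in polynomial time. To obtain exactly $n$ vertices, enlarge $I$ to a set $I'$ of $n$ words, and take an $n$-vertex induced subgraph of $G_{I'}$ containing $G_I$. Use the colors $Z_j$ that belong to $I$. The underlying graph is in $\mathcal C$ because $\mathcal C$ is hereditary. □

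Given a set $K_0$ of size $p\ge2$, let $K_{j+1}$ be the set of nonempty subsets of $K_j$. We call the members of these sets *codes*. By induction,

$$\exp_j(p-1)+1\le|K_j|\le\exp_j(p).\tag{3}$$

**Lemma 4.3.** *Let $h\ge1$. Suppose that for every $r$ there is $k$ such that all graphs in $\mathcal C$ have $(r,k)$-decompositions of depth $h$. Then $\mathcal C$ has rank less than $h$.*

**Proof.** Suppose formulas of quantifier depth $q_0$ transduce all $h$-groupings, and put $q=q_0+h$. Consider groupings whose elements are labeled by $K_0=[p]$. The code of a $\equiv_h$-class is the set of its labels. For $j<h$, the code of a $\equiv_j$-class is the set of codes of its $\equiv_{j+1}$-classes. Take a grouping in which every member of $K_h$ is the code of a $\equiv_1$-class.

The assertion that the $\equiv_1$-class of $x$ has a given code needs one nested quantifier for each level. So some graph in $\mathcal C$, with $O(p)$ labels, has at least $\exp_h(p-1)$ vertices that are pairwise distinguished by formulas of quantifier depth $q$. By Lemma 2.1(c), they lie in different strata of any stratification. But Theorem 3.1 with $J=1$ gives a stratification with at most $\exp_{h-1}(p^{O(1)})$ strata. This is impossible for large $p$. □

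The lemma verifies the examples of finite rank in the Introduction. For instance, a forest of height $h$ has a decomposition of depth $h+1$: pass to its components, and then repeatedly isolate the root.

**Theorem 4.3.** *Let $\mathcal C$ be hereditary.*

(a) *If $\mathcal C$ has finite rank $h$, then for every $r$ there is $k$ such that $(r,k)$-decompositions of depth $h+1$ and size $O(n^2)$ can be computed on $\mathcal C$ in time $O(n^5)$.*

(b) *If $\mathcal C$ is monadically dependent and has rank at least $h\ge1$, then it encodes $h$-groupings efficiently.*

**Proof.** A class that transduces all graphs has infinite rank, so we may assume that $\mathcal C$ is monadically dependent.

Suppose it is not monadically stable. By [17], its graphs contain arbitrarily long sequences of distinct vertices $a_1,\dots,a_g,b_1,\dots,b_g$ with $a_i$ adjacent to $b_j$ exactly when $i\le j$. By Ramsey's theorem and heredity, $\mathcal C$ contains these graphs for all $g$, with each side a clique or an independent set, and with the same choice for all $g$. When the sides are colored, inclusion of neighborhoods in the second side orders the $a_i$.

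List the elements of a grouping so that all classes are intervals, identify them with the $a_i$, and mark the first element of each $\equiv_j$-class with a color for $j$. Pad with uncolored vertices from a larger graph of the same kind. This is an efficient encoding for every $h$. So (b) holds, and the rank is infinite.

Now let $\mathcal C$ be monadically stable. For (a), fix $r$ and take $\Delta,k_0$ as in Lemma 4.1. By Lemma 4.2, for some $m$ no graph in $\mathcal C$ is $(h+1,m)$-rich. Lemma 4.1(a) then always returns a decomposition.

If the conclusion of (b) failed, the same argument would give decompositions of depth $h$ for every $r$. This contradicts Lemma 4.3. □

## 5. Estimating queries

From now on, $L=L(n)$ is an integer with $1\le L\le n$, computable in time $O(n)$.

### 5.1. Upper bounds

**Theorem 5.1.** *Let $\mathcal C$ be hereditary. If it has rank 0, every closed term can be evaluated exactly on $\mathcal C$ in deterministic time $O(n^5)$. Every closed term can be estimated with factor $n^{1/L}$ in deterministic time $O(n^5)$ in either of the following cases:*

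(a) *$\mathcal C$ has finite rank $h\ge1$ and $L=(\log^{(h-1)}n)^{o(1)}$;*

(b) *$\mathcal C$ is monadically stable and $L=O(\log^{(j)}n)$ for every $j$.*

**Proof.** Let $t$ have depth at most $q$, and put $r=3\cdot2^{q+1}$. For finite rank $h$, compute a decomposition of depth $h+1$ by Theorem 4.3(a). Take $c$ from Theorem 3.1, and put $J=cq|t|L$. The table of rounded logarithms can be computed in time $O(n^4)$, by comparing the integers $n^i$ and $w^J$.

Use Algorithm 1 to build a sample tree with empty root and height $q$. Its error $\mu$ satisfies $\mu^{q|t|}\le n^{1/L}$, so Theorem 2.1 gives the required estimate. The number of labels is constant. If each stratification has at most $B$ strata, as in Theorem 3.1, the total time is $O(n^5+B^{q+1}n^3)$.

At rank 0, $B$ is constant and $\mu=1$. In case (a),

$$B=\exp_{h-1}\big((2L)^{O(1)}\big).$$

For every fixed integer $a$ and all large $n$, the argument of $\exp_{h-1}$ is at most $(\log^{(h-1)}n)^{1/a}$. By (2), $B\le n^{1/a}$, which gives the time bound.

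In case (b), use Lemma 4.1(b) instead. The depth $d\ge2$ now depends on $t$. But $L=(\log^{(d-2)}n)^{o(1)}$ for every such $d$, so the same calculation applies. □

For monadically dependent classes we use the theorem of Dreier, Mählmann and Toruńczyk [5], in its form for binary structures: on colored graphs from such a class, every first-order sentence can be decided in time $O(n^{3+\varepsilon})$. We sample at geometrically decreasing rates, in the spirit of Stockmeyer [18]. As in adaptive sampling [15], we ask only whether a fixed number of hits has been reached.

**Theorem 5.2.** *Let $\mathcal C$ be monadically dependent and let $L$ be constant. Every closed term can be estimated on $\mathcal C$ with factor $n^{1/L}$ and confidence $1-O(1/n)$ in time $O(n^5)$.*

**Proof.** Let $t$ have depth at most $q$. Put $J=3q|t|L$ and $T=2J(2q+2)$. In this proof, let $\beta$ be the largest power of 2 not exceeding $n^{1/J}$. We may assume that $n$ is large, so that $\beta\ge\max(n^{1/(2J)},2T)$.

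For $1\le j\le q$ and $0\le i\le2J$, add a color $S_{j,i}$ containing each vertex independently with probability $\beta^{-i}$. The *$j$-pattern* of a vertex set $A$ is $\{i:|A\cap S_{j,i}|\ge T\}$.

We define $\theta_j(\bar a)$ for $|\bar a|+j\le2q$. Let $\theta_0(\bar a)$ be the atomic type. For $j>0$, let $\theta_j(\bar a)$ record the atomic type and, for each value $\tau$, whether

$$A_\tau(\bar a)=\{b:\theta_{j-1}(\bar ab)=\tau\}$$

is empty, together with its $j$-pattern. Each $\theta_j$ has boundedly many values, and each value is defined by a fixed first-order formula in the colored graph.

The sets $A_\tau(\bar a)$ are independent of the samples $S_{j,i}$. Condition on the earlier samples, and let $A$ be one of these sets. If $|A|\le\beta^{i-1}$, then $i$ belongs to its pattern with probability at most $\beta^{-T}\le n^{-2q-2}$. If $|A|\ge\beta^{i+1}$, then $i$ is missing with probability at most $e^{-\beta/8}$, by Chernoff's bound. There are $O(n^{2q})$ sets, so with probability $1-O(1/n)$ none of these events occurs.

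In that case, nonempty sets $A,A'$ of this kind with the same $j$-pattern have sizes within a factor $\beta^3$. For suppose $|A|>\beta^3|A'|$, and take the least $i$ with $|A'|\le\beta^{i-1}$. Then $|A|>\beta^{i+1}$, so $i\le2J$ and $i$ distinguishes the patterns.

By induction on $j$, tuples with equal $\theta_j$ are related by $\approx_j^{\beta^3}$. The values of $\theta_q(\bar cb)$ therefore stratify $(G,\bar c)$ into boundedly many strata. A sample tree of height $q$ can be built by deciding $O(n)$ first-order sentences, with the tuples marked by extra colors. Apply Theorem 2.1. □

### 5.2. Lower bounds

**Theorem 5.3.** *Assume H. Let $\mathcal C$ be hereditary with rank at least $h\ge1$. If $L(n)\ge(\log^{(h-1)}n)^\delta$ for some $\delta>0$ and all large $n$, then $n^{1/L}$ is infeasible on $\mathcal C$. This holds already for sentences of first-order logic with the Rescher quantifier $[\sum_x\phi\le\sum_y\psi]$.*

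**Proof.** If $\mathcal C$ is not monadically dependent, then first-order model checking on it is $\mathrm{AW}[*]$-hard [4], and no factor is feasible. Otherwise it encodes $h$-groupings efficiently, by Theorem 4.3(b).

Let $\Gamma$ be an arbitrary graph with $N$ vertices, where $N$ is large. Put

$$\xi=\log^{(h-1)}N,\qquad D=\lceil2/\delta\rceil,\qquad b=\lceil\xi^{1/D}\rceil+1,\qquad n=N^{2h+6},\qquad\lambda=n^{1/L(n)}.$$

Then $L(n)\ge\xi^{2/D}\ge4b$. Define $w_0=1$ and $w_{i+1}=\lfloor\lambda w_i\rfloor+1$. For $i<2b$, these integers are computable in polynomial time and satisfy

$$w_{i+1}>\lambda w_i,\qquad w_i\le(i+1)\lambda^i\le2b\sqrt n.\tag{4}$$

Use the codes over $K_0=\{0,\dots,b-1\}^D$. Here $\xi+1\le|K_0|\le3^D\xi\le2^\xi$. By (3), $|K_{h-1}|\ge N$, while $|K_j|\le N$ for $j\le h-2$. Assign distinct codes in $K_{h-1}$ to the vertices of $\Gamma$.

A *block* for $(i_1,\dots,i_D)\in K_0$ is a single $\equiv_h$-class. For each $e\le D$, it has $w_{2i_e}$ elements of color $\mathrm{Red}_e$ and $w_{2i_e+1}$ of color $\mathrm{Blue}_e$. For $1\le j<h$, a block for a code in $K_j$ is the disjoint union of blocks for its members, made into one $\equiv_{h-j}$-class.

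For every ordered pair $(u,v)$ of equal or adjacent vertices of $\Gamma$, take new blocks for the codes of $u$ and $v$. Color them Left and Right, respectively, and merge them into one $\equiv_1$-class. By (4), the resulting grouping has at most

$$2N^2\cdot N^{h-1}\cdot2D\cdot2b\sqrt n=O(n/N)$$

elements. We can therefore encode it, with its colors, in an $n$-vertex graph $G$ from $\mathcal C$ in polynomial time. In the formulas below, all variables are restricted to the color class that carries the grouping.

Write $x\sim_jy$ if $x\equiv_{h-j}y$ and the two elements are both Left or both Right. The classes of $\sim_j$ are the blocks for codes in $K_j$. Let $\mathrm{red}_e(x)$ and $\mathrm{blue}_e(x)$ count the elements of those colors in the $\sim_0$-class of $x$.

Let $i$ and $i'$ be the $e$th digits of the codes of the $\sim_0$-classes of $x$ and $y$. If $i\le i'$, then $\lambda\,\mathrm{red}_e(x)\le\mathrm{blue}_e(y)$ by (4). If $i>i'$, then $\mathrm{red}_e(x)>\lambda\,\mathrm{blue}_e(y)$. So the formula

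$$\mathrm{eq}_0(x,y)=\bigwedge_{e\le D}\Big([\mathrm{red}_e(x)\le\mathrm{blue}_e(y)]\wedge[\mathrm{red}_e(y)\le\mathrm{blue}_e(x)]\Big)$$

expresses equality of these codes, and its lower and upper values coincide.

Let $\mathrm{eq}_{j+1}(x,y)$ say that every $x'\sim_{j+1}x$ satisfies $\mathrm{eq}_j(x',y')$ for some $y'\sim_{j+1}y$, and conversely. This expresses equality of codes in $K_{j+1}$.

Each element represents the vertex of $\Gamma$ whose code belongs to its $\sim_{h-1}$-class, and every vertex is represented. Equality of represented vertices is expressed by $\mathrm{eq}=\mathrm{eq}_{h-1}$, and adjacency by

$$\neg\mathrm{eq}(x,y)\wedge\exists x'\exists y'\big(x'\equiv_1y'\wedge\mathrm{eq}(x,x')\wedge\mathrm{eq}(y,y')\big).$$

Substituting these formulas into a first-order sentence $\phi$ gives a sentence $\phi'$ that does not depend on $\Gamma$. Its lower and upper values on $G$ both equal the truth value of $\phi$ on $\Gamma$. An estimate of $\phi'$ with factor $\lambda$ therefore decides $\phi$. Since the exponent in $n=N^{2h+6}$ does not depend on $\phi$, feasibility would contradict H. □

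The theorem also holds for Lynch's quantifier $|A|\le(1+\varepsilon)|B|$ with any fixed rational $\varepsilon=u/v>0$. It suffices to multiply all red counts by $u+v$ and all blue counts by $v$.

Theorems 5.1–5.3 and [4] give the classification.

**Theorem 5.4.** *Let $\mathcal C$ be a hereditary graph class, with arbitrary colorings allowed. In the following, the assertions of infeasibility assume H.*

1. *If $\mathcal C$ has rank 0, exact evaluation is feasible.*
2. *If $\mathcal C$ has finite rank $h\ge1$, then $n^{1/L}$ is feasible when $L=(\log^{(h-1)}n)^{o(1)}$. It is infeasible when $L\ge(\log^{(h-1)}n)^\delta$ for some $\delta>0$ and all large $n$.*
3. *If $\mathcal C$ has infinite rank, then $n^{1/L}$ is infeasible when $L\ge\log^{(j)}n$ for some $j$ and all large $n$. It is feasible if $\mathcal C$ is monadically stable and $L=O(\log^{(j)}n)$ for every $j$. It is also feasible if $\mathcal C$ is monadically dependent and $L$ is constant.*
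4. *If $\mathcal C$ is not monadically dependent, no factor is feasible.*

**Corollary 5.1.** *Assume H, and let $\mathcal C$ be hereditary. Exact evaluation is feasible if and only if $\mathcal C$ has rank 0. Moreover, the following are equivalent:*

1. *$\mathcal C$ has rank at most 1.*
2. *The factor $1+\varepsilon$ is feasible for every $\varepsilon>0$.*
3. *The factor $2^{(\log n)^{1-\delta}}$ is feasible for some $\delta\in(0,1)$.*

**Proof.** An estimate with one factor is an estimate with every larger factor. The first assertion follows from Theorem 5.1 and from Theorem 5.3 with $h=1$. Condition 1 implies condition 2 by Theorem 5.1 with $L=O(\log n)$, and condition 2 implies condition 3. Condition 3 excludes rank at least 2, by Theorem 5.3 with $h=2$. □

## 6. Future work

One range of accuracies remains open. On classes that are monadically dependent but not monadically stable, Theorem 5.2 treats constant $L$, while the lower bound begins at the iterated logarithms. We do not know whether $L=\log^*n$ is feasible on all such classes.

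We have not tried to minimize the exponent 5. In the deterministic algorithms the dominant cost is the construction of covers, and it is natural to ask for almost linear time on sparse classes.

Finally, our inputs are colored graphs, and the lower bounds use the colors. It remains to determine whether the same thresholds hold for uncolored graphs, and for databases with relations of higher arity.
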